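\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{adv}{Advantage}
\newtheorem{contr}{Contribution}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\eps}{\varepsilon}
\title{Sample Size Formulas for F Measures\\ When the Prediction Rule Is Chosen from the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Abstract: For a single prediction rule, the accuracy of an estimated F measure can be planned from the number of positive cases, however rare they are. We determine what happens when the rule is chosen from a class after seeing the data. For every class of finite VC dimension, we find the number of positives needed for joint confidence intervals. The answer is given up to constant factors in finite samples, and with its exact leading constant, optimal over all estimators, whenever it diverges as the prevalence $p$ tends to zero. For linear rules in $D\ge2$ covariates it is asymptotic to $\lfloor D/2\rfloor\log(1/p)$ divided by an explicit Chernoff information. We also characterize the classes in which the best F measure can be estimated, and nearly attained, from a number of positives that does not depend on $p$.

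MSC-class: 62C20, 62G15, 68Q32

\section{Introduction}

The F measures are a standard way to evaluate predictions of a rare outcome $Z\in\{0,1\}$ from covariates $X\in\X$. We identify a rule $A=I(X\in h)$ with the set $h\subset\X$. Write $p=EZ$ for the prevalence, $r(h)=E(ZA)/p$ for the recall, and $u(h)=E(A(1-Z))/p$ for the number of false alarms per positive case. For fixed $a,b>0$, the Tversky index of the rule is
$$
\tau(h)=f(r(h),u(h)),\qquad f(r,u)=\frac{r}{r+au+b(1-r)}.
$$
The F-beta measure is the case $a=1/(1+\beta^2)$, $b=1-a$.

Jiang (2020) showed that the asymptotic variance of the sample index is at most a constant divided by $m=np$, the expected number of positives among $n$ observations. The constant involves neither the rule nor $p$. A study can therefore be planned by deciding how many positives to recruit, before anyone knows which rule will be evaluated.

That rule must be independent of the evaluation data. Often it is not. Consider the orange juice purchases in Jiang's example, which are scored from covariates such as loyalty and price difference. An analyst may try many thresholds, or many linear combinations of these two covariates, and report the one that looks best.

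{\em How many positives are needed then? Can their number still be planned without regard to how rare they are?}

Yuan and Jiang (2025) give asymptotic joint intervals for finitely many rules at a fixed distribution, and Jiang (2026) treats the average precision of a given score. For a class of Vapnik--Chervonenkis (VC) dimension $d$, Ye, Chai, Lee and Chieu (2012) prove uniform convergence of the F measure with an error of order $p^{-1}\sqrt{d\log n/n}$. The relative deviation bound of Li, Long and Srinivasan (2001) gives more: order $d\log(1/p)/\eps^2$ positives suffice for half width $\eps$. Aghbalou, Portier and Sabourin (2024) meet the same logarithm for the balanced risk. Smaller upper bounds are known for set systems with few small traces (Dutta, Ezra and Ghosh 2016; Kupavskii and Zhivotovskiy 2017). For the misclassification rate, related logarithms have been studied through the star number (Hanneke and Yang 2015) and the dual Helly number (Bousquet, Hanneke, Moran and Zhivotovskiy 2020). They can be unavoidable for rules selected within the class (Hanneke, Larsen and Zhivotovskiy 2024), and they disappear if one may leave it (Mathiasen, Qian and Zhivotovskiy 2026). These works do not determine what F measures require for a given class.

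We answer both questions.

\begin{contr}
For every VC class we determine the minimax number of positives for joint confidence intervals, including the leading constant. It is governed by the number of small traces of rules that share a common point.
\end{contr}

\begin{contr}
We give necessary and sufficient conditions for planning by the number of positives alone. One condition governs joint intervals. A strictly weaker one governs both the selection of a nearly best rule and the estimation of the best F measure. Linear rules satisfy the second and fail the first.
\end{contr}

\section{Main results}

\subsection{Formulas}

The data are $n$ iid copies of $(X,Z)$. A subscript $n$ means that $E$ is replaced by the sample average $E_n$. Thus $r_n(h)=E_n(ZA)/p$ and $u_n(h)=E_n(A(1-Z))/p$, and $\tau_n(h)$ is the usual sample index, with $0/0=0$. Procedures may be randomized and may use the value of $p$. Throughout, $0<p\le1/2$ and $0<\alpha\le1/10$.

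Let $H$ be a class of rules of VC dimension $d$, $1\le d<\infty$, that has a member other than $\emptyset$ and $\X$.\footnote{We make the usual measurability assumptions. Points are measurable, and every member of $H$ is the pointwise limit of a sequence from a countable subclass $H_0$. In the procedure for Proposition 2(ii), data-dependent choices are assumed to be measurable. This is automatic if $\X$ is countable.}
Let $m^*=m^*(p,\eps,\alpha)$ be the least value of $np$ for which some estimator $\hat\tau$ satisfies
\begin{equation}\label{joint}
P\big[\,\tau(h)\in\hat\tau(h)\pm\eps\ \text{ for all }h\in H\,\big]\ge1-\alpha
\end{equation}
under every distribution with $EZ=p$.

The formula for $m^*$ has two ingredients. The first describes the class. Call $h\cap Y$ the {\em trace} of $h$ on $Y$, and put
$$
L=L(p)=\max_{x\in\X,\ |Y|\le\lceil d/p\rceil}\ \log\#\{h\cap Y:\ x\in h\in H,\ |h\cap Y|\le2d\}.
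$$
The second describes the measure. Let $\psi(x,u)=x\log(x/u)-x+u$ be the Kullback--Leibler divergence between Poisson laws with means $x$ and $u$. For $0\le u<v$, the Chernoff information between Poisson laws with means $u$ and $v$ is
$$
\Ch(u,v)=\min_{x\ge0}\max\{\psi(x,u),\psi(x,v)\}=\psi\Big(\frac{v-u}{\log(v/u)},\,v\Big),
$$
with $\Ch(0,v)=v$. For $0<\eps<1/2$ define
$$
J(\eps)=\inf\{\Ch(u,v):\ 0<r\le1,\ 0\le u<v,\ f(r,u)-f(r,v)\ge2\eps\}.
$$

\begin{prop}
(i) There are $C,\eps_0>0$, depending only on $(a,b)$, such that for $\eps\le\eps_0$,
$$
\frac{L(p)+d+\log(1/\alpha)}{C\eps^2}\le m^*\le C\,\frac{L(p)+d+\log(1/\alpha)}{\eps^2}.
$$
The sample index $\tau_n$ attains the upper bound.

(ii) For every $\eps\in(0,1/2)$ and $\eta>0$ there is $K$, depending only on $(a,b,\eps,\eta)$, such that
$$
\Big|\,m^*-\frac{L(p)}{J(\eps)}\,\Big|\le\eta L(p)+K\{d+\log(1/\alpha)\}.
$$

(iii) We have $1/J(\eps)\le2W/\eps^2$, and the ratio of the two sides tends to $1$ as $\eps\to0$. Here $W=27a/256$ if $b\ge1/3$, and $W=a/\{64b(1-b)^2\}$ if $b<1/3$. In particular:
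\begin{center}
\begin{tabular}{lllll}
measure&F0.5&F1&F2&Jaccard ($a=b=1$)\\
$2W$&.1953&.1055&.0422&.2109
\end{tabular}
\end{center}
\end{prop}

An analyst may want less than (\ref{joint}). Let $\tau^*=\sup_{h\in H}\tau(h)$. By {\em selection} we mean finding $\hat h\in H$ with $\tau(\hat h)\ge\tau^*-\eps$. By {\em estimation of the best value} we mean estimating $\tau^*$ within $\eps$. Both must succeed with probability $1-\alpha$ under every distribution with $EZ=p$. Call a task {\em plannable} if, for each $\eps$ and $\alpha$, the value of $np$ that it requires is bounded over $p$.

Two combinatorial quantities decide the matter.
\begin{itemize}
\item Consider lists of rules in $H$ that have a common point, and in which each rule contains a point lying in none of the others. Let $s$ be the supremum of their lengths.
\item Say that a finite set $U$ {\em blocks} a finite set $T$ if every $h\in H$ containing $T$ meets $U$. Let $k_t$ be the supremum of the sizes of the inclusion-minimal sets blocking $T$, over all $T$ with $1\le|T|\le t$.
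\end{itemize}

\begin{prop}
(i) Joint intervals are plannable if and only if $s<\infty$. If $s<\infty$, then $L(p)\le d\log(2es)$ for all $p$. If $s=\infty$, then $L(p)\ge\log(1/p)$ for all $p$, and $m^*\sim L(p)/J(\eps)$ as $p\to0$.

(ii) The following are equivalent: selection is plannable; estimation of the best value is plannable; $k_t<\infty$ for every $t$. In that case, for $\eps\le\eps_0$, both tasks can be done once
$$
np\ge C\,\frac{k^2d\log(2kd/\eps)\log(1/\alpha)}{\eps^2},
$$
where $k=\max\{1,k_t\}$, $t=\lceil C(d/\eps)\log(2/\eps)\rceil$, and $C$ depends only on $(a,b)$. Otherwise there are $\eps>0$ and a sequence $p\to0$ along which each task needs $np\ge\log(1/p)-1$.
\end{prop}

\begin{rem}
The numbers $s$ and $k_t$ adapt the star number of Hanneke and Yang (2015) and the hollow star number of Bousquet et al.\ (2020). The common point and the nonempty set $T$ appear because a rule that captures no positives has index $0$, whatever its false alarms. This changes the answers. Intervals on the line have infinite star number, but $s=2$. Singletons in an infinite set have infinite star number, but $s=1$ and $k_t=1$. Also, $k_t$ need not be bounded in $t$.
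\end{rem}

\begin{cor}
For the linear rules $I(w^TX>c)$ on $\mathbb R^D$, $D\ge2$,
$$
0\le L(p)-\lfloor D/2\rfloor\log(1/p)\le CD
$$
with an absolute constant $C$. Hence, for fixed $\eps$ and $\alpha$, uniformly in $D$,
$$
m^*\sim\frac{\lfloor D/2\rfloor\log(1/p)}{J(\eps)}\qquad\text{as }p\to0.
$$
Selection and estimation of the best value are nevertheless plannable.
\end{cor}

\subsection{Advantages}

\begin{adv}
The formulas apply to the class actually in use, not just to the worst class of a given VC dimension. The intervals remain valid however the rule is picked from that class.
\end{adv}

\begin{adv}
The lower bounds apply to every procedure. When $s=\infty$, neither resampling nor bias correction can give joint intervals of fixed width from a bounded number of positives.
\end{adv}

The results concern the worst distribution with a given prevalence. We have not evaluated $C$ and $K$, and the upper bound in Proposition 2(ii) is not claimed to be sharp.

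\subsection{Example application}

All three situations allowed by Proposition 2 occur with two covariates.

{\em Thresholds.} Let $H$ consist of the rules $I(S_j>c)$, with $q$ fixed scores $S_j$ and arbitrary $c$. Of two nested rules, the smaller has no point of its own, so $s\le q$. Tuning a threshold therefore preserves planning by positives, for all three tasks.

{\em Linear rules.} If the weights of the two covariates are also tuned, Corollary 1 applies. For F1 with $\eps=0.02$, the leading term of $m^*$ grows by about $0.1055\log(10)/0.02^2\approx607$ positives for every tenfold drop in prevalence. A nearly best linear rule can still be found from a bounded number of positives.

{\em Disks of fixed radius.} For closed unit disks in the plane, none of the three tasks is plannable. To see this, let $T=\{0\}$. A set $U$ blocks $T$ when the unit disks centered in $U$ cover the unit disk at $0$. The point $(-\delta,0)$, together with a fine finite subset of the circle of radius $2-2\delta$, does this. The first disk misses the right half of the unit circle, and each other disk covers an arc of length $O(\sqrt\delta)$. Every blocking subset therefore has at least a constant times $\delta^{-1/2}$ points, so $k_1=\infty$.

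\section{Proof of the propositions}

Write $m=np$. The letter $C$ denotes constants depending only on $(a,b)$. The letter $K$ denotes constants that may also depend on the auxiliary parameters named in each argument, but never on $H,p,n$ or $\alpha$. The denominator of $f$ is at least $(1+u)/C$. So $f$ is Lipschitz and $f(r,u)\le Cr/(1+u)$. It increases in $r$ and decreases in $u$.

We use Sauer's lemma, Dudley's entropy bound and Bousquet's inequality as in Boucheron, Lugosi and Massart (2013), and two further standard facts.

(A) If $m\ge C\log(1/\alpha)$, then with probability $1-\alpha/2$, for all $h\in H$, the quantities $r_n(h)$ and $E_n(Z(1-A))/p$ are within $C\sqrt{(d+\log(1/\alpha))/m}$ of $r(h)$ and $1-r(h)$. This is the VC inequality given the number of positives, combined with Bernstein's inequality for that number.

(B) For $\theta\le1/2$, an iid sample of size $C(d/\theta)\log(1/\theta)$ meets, with probability $0.9$, every set of probability above $\theta$ in a class of VC dimension at most $d+1$ (Haussler and Welzl 1987; Koml\'os, Pach and Woeginger 1992). In particular, some nonrandom set $N_\theta$ of at most $Cd/\theta^2$ points meets every $h$ with $r(h)>\theta$.

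\subsection{Counting and deviation bounds}

In this subsection fix $x_0\in\X$, and let $G=\{h\times\{0\}:x_0\in h\in H\}$ be the false alarm events of the rules through $x_0$. This class has VC dimension at most $d$. On any set of at most $\lceil d/p\rceil$ points it has at most $e^L$ traces of size at most $2d$. Write $P_n$ for the empirical measure.

The first lemma combines random thinning (Clarkson and Shor 1989) with the linear algebra proof of Sauer's lemma (Smolensky 1997).

\begin{lem}\label{count}
If $k\ge d$ and $|Y|\le k/p$, then $G$ has at most $2(6k/d)^{2d}e^L$ traces of size at most $k$ on $Y$.
\end{lem}

Proof. Let $\F$ be the family of these traces. The functions $F\mapsto I(B\subset F)$ with $B\subset Y$, $|B|\le d$, span $\mathbb R^\F$. Indeed, a larger $B$ has a subset $B'$ that is not of the form $F\cap B$. Expanding $\prod_{y\in B'}I(y\in F)\prod_{y\in B\setminus B'}(1-I(y\in F))=0$ expresses $I(B\subset F)$ through smaller sets. Choose a basis of $|\F|$ such functions.

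Let $R$ contain each point of $Y$ independently with probability $\pi=(d/6k)^2$. The basis functions with $B\subset R$ are linearly independent functions of $F\cap R$. Hence
$$
E\,\#\{F\cap R:F\in\F\}\ge\pi^d|\F|.
$$
A binomial variable with mean $\mu$ is at least $j$ with probability at most $(e\mu/j)^j$. Since $\lceil d/p\rceil\ge2d$, each of the events $|R|>\lceil d/p\rceil$ and $|F\cap R|>2d$ has probability at most $(e\pi k/d)^{2d}\le\pi^d/4$. The expectation above is therefore at most $e^L+\pi^d|\F|/2$. Q.E.D.

\begin{lem}\label{chain}
For $v\ge p$, $t\ge1$ and $\Lambda=L+d+t$, with probability $1-e^{-t}$,
$$
\sup\{|P_n(g)-P(g)|:g\in G,\ P(g)\le v\}\le C\big(\sqrt{v\Lambda/n}+\Lambda/n\big).
$$
\end{lem}

Proof. We first bound packing numbers. Let $Q$ be a probability measure, $p\le w\le1$ and $0<\lambda\le1$. Suppose that $M$ members of $G$ have $Q$-measure at most $w$, and that their pairwise symmetric differences have measure above $\lambda w$.

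Put $\ell=\max\{d,\log2M\}$ and $k=12\ell/\lambda$, and draw $\lceil2\ell/(\lambda w)\rceil\le k/(4w)$ points from $Q$. The $M$ traces are distinct with probability at least $1-M^2e^{-2\ell}/2\ge7/8$. By Markov's inequality, used twice, at least half of them have size at most $k$ with probability at least $1/2$. Lemma \ref{count} gives $M\le4(72\ell/(\lambda d))^{2d}e^L$. As $2d\log(\ell/d)\le\ell/2+Cd$, we get
$$
\log M\le C\{L+d\log(e/\lambda)\}.
$$

We may assume $v\le1$. Let $\Delta$ be the supremum in the lemma. Apply the packing bound with $Q=P_n$ and $w=\min\{1,v+\Delta\}$. Symmetrization and Dudley's bound give
$$
E\Delta\le\frac C{\sqrt n}\,E\int_0^{\sqrt w}\sqrt{L+d\log(ew/z^2)}\,dz\le C\sqrt{\frac{(v+E\Delta)(L+d)}n}.
$$
Solve for $E\Delta$ and apply Bousquet's inequality with variance bound $v$. Q.E.D.

For the exact constant we use a second sample much larger than the first, as Koml\'os, Pach and Woeginger (1992) did.

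\begin{lem}\label{tail}
Let $x,w,\eta>0$ with $x>w$. There is $K=K(x,w,\eta)$ such that
$$
P\big[\exists g\in G:\ P(g)\le wp,\ P_n(g)\ge xp\big]\le\exp\{L+Kd-m(\psi(x,w)-\eta)\}.
$$
If $x<w$, the same holds with both inequalities in the event reversed.
\end{lem}

Proof. Draw a second sample of size $Rn$, where $R$ is a large integer. Let $N(g)$ and $N'(g)$ count the observations in $g$ from the two samples. Put $z=\log(x/w)$, $c=(e^z-1)/(R+1)$, $\gamma=R^{-2}$, and
$$
\Xi(g)=zN(g)-(c+\gamma)\{N(g)+N'(g)\}.
$$
For large $R$, both $z-c-\gamma$ and $c+\gamma$ have the sign of $z$.

Suppose the event in the lemma occurs, and fix a witness $g$. A binomial median is within $1$ of the mean. So with conditional probability at least $1/2$ we have $N'(g)\le Rmw+1$ if $x>w$, and $N'(g)\ge Rmw-1$ if $x<w$. In either case, for $R$ large enough,
$$
\Xi(g)\ge m\{(z-c-\gamma)x-(c+\gamma)Rw\}-1\ge m\{\psi(x,w)-\eta/2\}-1.
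$$

Now condition on the pooled sample, without its order. For a trace containing $k$ observations, $N(g)$ is hypergeometric, so $Ee^{zN(g)}\le e^{ck}$ (Hoeffding 1963, Theorem 4). Thus $Ee^{\Xi(g)}\le e^{-\gamma k}$. Apply Lemma \ref{count} with $k'=k+(R+1)m+d$. It shows that there are at most $2(6k'/d)^{2d}e^L\le e^{L+Kd+\gamma k'/2}$ such traces. Summing over $k$ gives
$$
E\sup_ge^{\Xi(g)}\le e^{L+Kd+\gamma(R+1)m/2}.
$$
Take $R$ so large that $\gamma(R+1)\le\eta$, and apply Markov's inequality. Q.E.D.

\subsection{A lower bound for all estimators}

\begin{lem}\label{lower}
Let $0<\theta\le1/10$, $B\ge1$, $0<r\le1$ and $1/B\le u<v\le B$. Suppose that
\begin{equation}\label{gap}
f(r,u+\theta(v-u))-f(r,v-\theta(v-u))>2\eps.
\end{equation}
Then $m^*\,\Ch(u,v)\ge(1-5\theta)L-Kd$, where $K=K(B,\theta)$.
\end{lem}

Proof. We arrange many traces as the paths of a tree, and weight each level by its share of the entropy. We then find a path on which two draws from the posterior disagree. The claim is trivial when $L\le Kd$, so we may exclude that case whenever it arises.

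{\em Step 1: disjoint levels.} Take $x_0$, $Y$ and a family of $e^L$ traces as in the definition of $L$. Put $M=B+8B/\theta$. We may assume $|Y|\ge4d$ and $p\le1/(2M)$, since otherwise $L\le Kd$. Some $x_*\in Y$ lies in at most half of the traces, and $x_*\ne x_0$. Discard the traces containing $x_*$. Then remove $x_*$ and $x_0$ from $Y$ and from the traces.

Prepare $q=\lceil8M\rceil d$ boxes, each with $\lfloor1/(2pM)\rfloor$ places. There are at least $2d/p\ge|Y|$ places. Put the points of $Y$ into distinct places uniformly at random. A trace of size $k\le2d$ falls into $k$ different boxes with probability at least $\prod_{j<k}(1-j/q)\ge k!/k^k\ge e^{-2d}$. There are $2^q$ possible sets of occupied boxes.

We therefore obtain disjoint sets $Y_1,\dots,Y_k$, with $k\le2d$ and $|Y_i|\le1/(2pM)$, and a family $\mathcal T$ of at least $e^{L-Kd}$ traces, each consisting of one point from each $Y_i$.

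{\em Step 2: a regular tree.} View $\mathcal T\subset Y_1\times\dots\times Y_k$ as the leaves of its tree of prefixes. Classify the nodes of depth $k-1$ by the integer $j\ge0$ for which their number of children lies in $[2^j,2^{j+1})$. Since $\sum_j1/\{(j+1)(j+2)\}=1$, some class $j_k$ carries at least a fraction $1/\{(j_k+1)(j_k+2)\}$ of the leaves. Keep that class, and repeat the argument with its nodes as the leaves.

After pruning, we have a nonempty subtree in which every node of depth $i-1$ has exactly $2^{j_i}$ children, where
$$
|\mathcal T|\le\prod_{i=1}^k2^{j_i+1}(j_i+1)(j_i+2).
$$
Put $\ell_i=j_i\log2$. Call level $i$ active if $\ell_i\ge\ell_0$, where $\ell_0=\ell_0(B,\theta)$ is chosen large below. Let $S$ be the sum of $\ell_i$ over the active levels. The last display gives
\begin{equation}\label{S}
S\ge(1-\theta)L-Kd.
\end{equation}
We may assume $S>0$. Let $w_i=\ell_i/S$ on active levels and $w_i=0$ on the others.

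{\em Step 3: a prior.} For each point $y$ of $Y_1\cup\dots\cup Y_k$, choose $\xi_y\in\{u,v\}$ independently and uniformly. Give mass $pr$ to $(x_0,1)$, mass $p(1-r)$ to $(x_*,1)$, and mass $pw_i\xi_y$ to $(y,0)$ for $y\in Y_i$. Give the remaining mass to $(x_*,0)$. The rule belonging to a path $(y_1,\dots,y_k)$ has index $f(r,\sum_iw_i\xi_{y_i})$.

We reveal some extra information. For each $y\in Y_i$, a part of the atom $(x_*,0)$ of mass $pw_i(M-\xi_y)$ is tagged with the name $y$. This is possible because $\sum_i|Y_i|pw_iM\le1/2\le1-p$. The untagged mass does not depend on $\xi$.

Abbreviate $\Ch=\Ch(u,v)$ and put $m'=(1-3\theta)S/\Ch$. Suppose, for a contradiction, that (\ref{joint}) holds with $np\le(1-\theta)m'$. Draw a Poisson number of tagged observations, with mean $m'/p$. Since $\Ch\le B$ and $S\ge\ell_0$, there are at least $n$ of them with probability $0.95$ if $\ell_0$ is large. Applied to the first $n$, the estimator then succeeds with probability at least $0.85$.

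In this experiment all counts are independent given $\xi$. Only two of them involve $\xi_y$. They are Poisson with means $m'w_i\xi_y$ and $m'w_i(M-\xi_y)$. Call their joint law $Q_{\xi_y}$.

{\em Step 4: the overlap of $Q_u$ and $Q_v$.} Fix an active level $i$. Let $x=(v-u)/\log(v/u)$, so that $\psi(x,u)=\psi(x,v)=\Ch$, and define $Q_x$ in the same way. The identity $\psi(x,u)+\psi(x,v)=2\psi(x,\sqrt{uv})+(\sqrt v-\sqrt u)^2$ gives
\begin{equation}\label{hell}
\Ch(u,v)\ge(\sqrt v-\sqrt u)^2/2.
\end{equation}
Hence $(v-u)^2\le8B\,\Ch$. For $z\in\{u,v\}$ it follows that $\psi(M-x,M-z)\le(x-z)^2/(M-z)\le\theta\,\Ch$.

Under $Q_x$, the log likelihood ratio $\log(Q_z/Q_x)$ therefore has mean at least $-(1+\theta)m'w_i\Ch\ge-(1-2\theta)\ell_i$. Its variance is
$$
m'w_i\Big\{x\log^2\frac zx+(M-x)\log^2\frac{M-z}{M-x}\Big\}\le Km'w_i(v-u)^2\le K\ell_i.
$$
By Chebyshev's inequality, with $Q_x$-probability at least $1/2$ both log ratios are at least $-(1-2\theta)\ell_i-2\sqrt{K\ell_i}$. So for large $\ell_0$,
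$$
\textstyle\sum\min\{Q_u,Q_v\}\ge e^{-(1-\theta)\ell_i}.
$$

{\em Step 5: two posterior draws.} Given the data, draw $\xi'$ from the posterior, independently of $\xi$. It has the same joint law with the data as $\xi$. With probability at least $0.7$ the estimator is therefore accurate for both. On that event, every rule has indices under $\xi$ and $\xi'$ that differ by at most $2\eps$.

The pairs $(\xi_y,\xi'_y)$ are independent over $y$. Call $y$ good if its pair is $(u,v)$. On an active level this has probability
$$
\frac12\sum\frac{Q_uQ_v}{Q_u+Q_v}\ge\frac14e^{-(1-\theta)\ell_i}.
$$
Walk down the tree, taking the first good child if there is one, and the first child otherwise. The node reached at depth $i-1$ depends only on earlier levels. On an active level, all of its $e^{\ell_i}$ children fail to be good with probability at most $\exp(-e^{\theta\ell_0}/4)\le\theta/10$.

By Markov's inequality, with probability $0.9$ the levels without a good child have total weight at most $\theta$. The resulting path then satisfies
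$$
\textstyle\sum_iw_i\xi_{y_i}\le u+\theta(v-u),\qquad\sum_iw_i\xi'_{y_i}\ge v-\theta(v-u).
$$
By (\ref{gap}), its two indices differ by more than $2\eps$. Since $0.7+0.9>1$, this is a contradiction. Thus $m^*>(1-\theta)m'$, and (\ref{S}) finishes the proof. Q.E.D.

\subsection{Proof of Proposition 1}

For (iii): Consider $u(\partial f/\partial u)^2=a^2r^2u/(c+au)^4$, where $c=r+b(1-r)$. It is largest at $au=c/3$, where it equals $27ar^2/(256c^3)$. This in turn is largest at $r=2b/(1-b)$ if $b<1/3$, and at $r=1$ otherwise. The maximum is $W$.

Consequently $f(r,u)-f(r,v)\le2\sqrt W(\sqrt v-\sqrt u)$. Inequality (\ref{hell}), which also holds at $u=0$, gives $J(\eps)\ge\eps^2/(2W)$. Conversely, take the maximizing $(r,u)$ and solve $f(r,u)-f(r,v)=2\eps$. As $\eps\to0$ we have $v-u\sim2\eps\sqrt{u/W}$, so $\Ch(u,v)\sim(v-u)^2/(8u)\sim\eps^2/(2W)$.

\medskip
For the upper bound in (i): Put $\sigma^2=\{L+d+\log(1/\alpha)\}/m$, which we may assume to be small. By (A), with probability $1-\alpha/2$ we have $|\tau_n(h)-f(r(h),u_n(h))|\le C\sigma$ for all $h$. This settles the rules with $r(h)=0$.

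For all integers $i,j\ge0$ and all $x_0\in N_{2^{-i-1}}$, apply Lemma \ref{chain} with $v=2^jp$ and $t=C\{d+\log(1/\alpha)+i+j\}$. The failure probabilities sum to at most $\alpha/2$. Given $h$, choose $i$ with $2^{-i-1}<r(h)\le2^{-i}$, and the least $j\ge0$ with $u(h)\le2^j$. Then $h$ meets $N_{2^{-i-1}}$, so
$$
|u_n(h)-u(h)|\le C\sigma\,2^{j/2}(1+i+j).
$$
Omitting the argument $h$, we obtain
$$
|f(r,u_n)-f(r,u)|\le\frac{Cr|u_n-u|}{1+u}\le C\sigma\,2^{-i-j/2}(1+i+j)\le C\sigma.
$$
Thus $\sup_h|\tau_n(h)-\tau(h)|\le C\sigma$ with probability $1-\alpha$.

\medskip
For the lower bound in (i): Apply Lemma \ref{lower} with $\theta=1/10$, $B=2$, $r=u=1$ and $v=1+3(1+2a)^2\eps/a$. Since $\Ch(u,v)\le\psi(u,v)\le(v-u)^2$, we get $L\le C(\eps^2m^*+d)$. It remains to show that $d+\log(1/\alpha)\le C\eps^2m^*$.

Take $h\in H$, $x\in h$ and $x'\notin h$. Put mass $p$ at $(x,1)$, mass $pz$ at $(x,0)$, and the rest at $(x',0)$. The choices $z=1/4$ and $z=1/4+C\eps$ give values of $\tau(h)$ more than $2\eps$ apart. The divergence between the two samples is at most $Cm\eps^2$. The two-point testing bound $2\alpha\ge\frac12e^{-Cm\eps^2}$ yields $\log(1/\alpha)\le C\eps^2m^*$. This also covers $d\le3$.

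If $d\ge4$, take a shattered set consisting of $x,x'$ and $d-2$ further points. Put mass $p$ at $(x,1)$. Spread negative cases of total mass $p/2$ over the further points according to an unknown law $Q$, and put the rest at $(x',0)$. An estimator satisfying (\ref{joint}) determines the $Q$-probability of every subset within $C\eps$. With probability $0.9$ it has seen at most $5m$ draws from $Q$. Estimating a law on $d-2$ points within $C\eps$ in total variation, with probability $0.8$, takes order $d/\eps^2$ draws (see Canonne 2020). So $d\le C\eps^2m^*$.

\medskip
For the lower bound in (ii): By continuity of $\Ch$, there are $r$ and $0<u<v$ with $f(r,u)-f(r,v)>2\eps$ and $\Ch(u,v)$ as close to $J(\eps)$ as we wish. Condition (\ref{gap}) then holds for all small $\theta$, and Lemma \ref{lower} applies.

\medskip
For the upper bound in (ii): Fix $0<\lambda'<\lambda<J(\eps)$ with $1/\lambda'\le1/J(\eps)+\eta$. Let $\hat\tau(h)$ be the midpoint of the interval
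$$
\{f(\min\{r_n(h),1\},\,u'):\ u'\ge0,\ \psi(u_n(h),u')\le\lambda\}.
$$
All such intervals have length at most $2\eps'$, for a constant $\eps'<\eps$. Otherwise there would be triples $(r_j,u_j,v_j)$ with $\Ch(u_j,v_j)\le\lambda$ and $\liminf\{f(r_j,u_j)-f(r_j,v_j)\}\ge2\eps$. The $u_j$ would be bounded because $f\le C/(1+u)$, and the $v_j$ because of (\ref{hell}). A limit point would give $J(\eps)\le\lambda$.

Let $\theta$ be a small constant with $1/\theta$ an integer, and consider the grid $w=\theta,2\theta,\dots,1/\theta$. For each $x_0\in N_\theta$ and each grid value $w$, apply Lemma \ref{tail} to the positive solutions $x$ of $\psi(x,w)=\lambda$. Except with probability $\exp(L+Kd-m\lambda')$, all rules with $r(h)>\theta$ and all grid values satisfy
\begin{equation}\label{grid}
u(h)\le w\le u_n(h)\ \text{ or }\ u_n(h)\le w\le u(h)\quad\Longrightarrow\quad\psi(u_n(h),w)\le\lambda.
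\end{equation}
(If $w\le\lambda$, there is no positive solution below $w$, and the second case holds automatically.) When $m\ge L/\lambda'+K\{d+\log(1/\alpha)\}$, both (\ref{grid}) and $\sup_h|r_n(h)-r(h)|\le\theta$ hold with probability $1-\alpha$.

If $r(h)\le\theta$, then $\tau(h)$ and $\hat\tau(h)$ both lie in $[0,C\theta]$. Otherwise take the closed grid cell containing $u(h)$, the end cells being $[0,\theta]$ and $[1/\theta,\infty)$. Let $u'$ be its point nearest to $u_n(h)$. By (\ref{grid}), $\psi(u_n(h),u')\le\lambda$. Since $f$ varies by at most $C\theta$ over a cell, $|\hat\tau(h)-\tau(h)|\le\eps'+C\theta$. Choose $\theta$ with $C\theta\le\eps-\eps'$.

Q.E.D.

\subsection{Proof of Proposition 2}

For (i): If $s=\infty$, take a list of $\lceil d/p\rceil$ rules as in the definition of $s$. Let $Y$ contain one private point of each. Every singleton of $Y$ is a trace, so $L\ge\log(1/p)$.

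If $s<\infty$, cover the union of the traces counted by $L$ with as few of them as possible. Each member of this cover has a private point, so there are at most $s$ members. The union has at most $2ds$ points, and Sauer's lemma gives $e^L\le(2es)^d$. The remaining claims follow from Proposition 1.

\medskip
For necessity in (ii): Suppose $k_t=\infty$, and define $\eps>0$ by
$$
1-3\eps=\max\{f(1-1/t,0),\,f(1,1/2)\}.
$$
Take $T$ with $1\le|T|\le t$ and a minimal blocking set $U$ of arbitrarily large size $N\ge2$. By minimality, for each $y\in U$ some rule contains $T$ and meets $U$ exactly in $y$.

Let $p=1/N$, and let the positives be uniform on $T$. Let the negatives be uniform on $U$ under $P_0$, and on $U\setminus\{y\}$ under $P_y$. Under $P_0$ we have $\tau^*\le1-3\eps$. Under $P_y$ we have $\tau^*=1$, and any rule with index above $1-3\eps$ meets $U$ exactly in $y$.

Let $R_y$ be the likelihood ratio of $P_y$ to $P_0$ for the whole sample. Direct calculation gives $E_0R_y^2=(1+p)^n\le e^m$, and $E_0R_yR_{y'}\le1$ for $y\ne y'$. The uniform mixture of the alternatives is thus within $\frac12\sqrt{pe^m}$ of the null in total variation. Estimating $\tau^*$ requires this distance to be at least $0.8$.

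The events $\{\hat h\cap U=\{y\}\}$ are disjoint. By the Cauchy--Schwarz inequality, selection succeeds with probability at most $\sqrt{pe^m}$ on average over $y$. Either task therefore requires $pe^m\ge0.81$, and so $m\ge\log(1/p)-1$.

\medskip
For sufficiency in (ii): We build a list of rules in $H$ that contains a nearly best one and whose length is bounded independently of $p$. It is enough to reach accuracy $C\eps$ and then rescale $\eps$. Let $t$ and $k$ be as in the statement. For $1\le|T|\le t$, write $H_T=\{h\in H:T\subset h\}$. We need two claims about a nonempty $H_T$.

{\em Claim 1. On any finite set $Y$, the class $H_T$ has at most $(\ell+1)^{kd}$ inclusion-minimal traces of size at most $\ell$.}

We use the set-pair method, as in Tuza (1985). Cover the union of these traces with as few of them as possible, say $F_1,\dots,F_M$. Choose a private point $y_i$ of each $F_i$. As $F_i$ is a minimal trace, $(Y\setminus F_i)\cup\{y_i\}$ blocks $T$. It contains a minimal blocking set $U_i$, and necessarily $U_i\cap F_i=\{y_i\}$.

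Now $F_j$ meets $U_i\setminus\{y_i\}$ exactly when $j\ne i$. These sets have sizes at most $\ell$ and $k-1$. For such a system of pairs, Bollob\'as (1965) gives $M\le\binom{\ell+k-1}{k-1}\le(\ell+1)^{k-1}$. The union has fewer than $(\ell+1)^k$ points, and Sauer's lemma proves the claim.

{\em Claim 2. Let $g_0,\dots,g_k\in H_T$, and let $V$ be the set of points lying in at least two of them. There are $h_1,h_2,\ldots\in H_T$ such that each point outside $V$ lies in only finitely many $h_j$.}

The first step follows the projection idea of Bousquet et al.\ (2020). Any $k$ points outside $V$ are avoided by one of the $k+1$ rules $g_i$. Minimal blocking sets have at most $k$ points, so no finite subset of $\X\setminus V$ blocks $T$. Each such subset is therefore avoided by a member of the countable class $H_0\cap H_T$.

Map each $x$ to $(I(x\in h))_{h\in H_0\cap H_T}$. The closure of the image is a compact metric space, on which the rules are continuous coordinate functions. By compactness, some function in their pointwise closure vanishes on the image of $\X\setminus V$.

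We now use a theorem of Rosenthal (1974) and Bourgain, Fremlin and Talagrand (1978). Suppose that a family of continuous indicator functions on a compact metric space contains no infinite independent sequence, meaning one whose finite subfamilies take all possible patterns of values. Then every function in its pointwise closure is the pointwise limit of a sequence from the family. Here an independent sequence would also be independent on the dense image of $\X$, which finite VC dimension excludes. This proves the claim.

{\em One round of the procedure.} Draw $\lceil Ct/p\rceil$ observations. With probability $0.9$ they include $t$ positives; let $Y^+$ be the set of covariate values of the first $t$. Draw $k+2$ further samples, each of size $n_1=\lceil C_1k^2d/(p\eps)\rceil$ with $C_1$ large. Let $Y_0,\dots,Y_{k+1}$ be the sets of covariate values of their negatives. Put $\ell=\lceil10(k+1)n_1p/\eps\rceil$.

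Do the following for every nonempty trace $T$ of $H$ on $Y^+$, and every choice of minimal traces $F_i$ of $H_T$ on $Y_i$ with $|F_i|\le\ell$, $0\le i\le k$.
\begin{enumerate}
\item Let $g_i$ be the first member of $H_0\cap H_T$ with trace $F_i$ on $Y_i$.
\item Take $V$ and $(h_j)$ from Claim 2. The sets $O_j=\bigcup_{i\ge j}h_i\setminus V$ decrease to $\emptyset$.
\item Add $h_\nu$ to the list, where $\nu$ is the least index for which $O_\nu$ misses $Y_{k+1}$.
\end{enumerate}
By Claim 1, a round adds at most $(t+1)^d(\ell+1)^{kd(k+1)}$ rules.

{\em The list contains a good rule.} Start the list with an arbitrary member of $H$. Fix $h^*$ with $\tau(h^*)\ge\tau^*-\eps$. If $r(h^*)\le\eps$ or $u(h^*)\ge1/\eps$, then $\tau^*\le C\eps$ and every rule is good. Assume otherwise.

Apply (B) to $h^*$ and the sets $h^*\setminus h$. With probability $0.9$, the set $T=h^*\cap Y^+$ is nonempty and all $h\in H_T$ have $r(h)\ge r(h^*)-\eps$. Condition on such a $Y^+$. For this $T$, choose minimal traces $F_i\subset h^*\cap Y_i$ by one fixed deterministic rule. By Markov's inequality, with probability $0.9$ they all have size at most $\ell$, so that the procedure tries this choice.

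The sets $(g_i\setminus h^*)\times\{0\}$ come from a class of VC dimension at most $d$ that contains $\emptyset$. They are produced by the same deterministic map from independent samples of size $n_1$, and each misses its own sample. Under these conditions, the intersection of two of them has expected probability at most $Cd/n_1$. This is the expectation bound for the majority of three consistent rules (Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy 2024), with the empty set as target.

Also $P[p\,u(O_\nu)>z]\le(1-z)^{n_1}$, since the last $O_j$ with $p\,u(O_j)>z$ would have to be missed. So $Eu(O_\nu)\le1/(n_1p)$. As $h_\nu\subset V\cup O_\nu$, for large $C_1$ we get
$$
E\,u(h_\nu\setminus h^*)\le Ck^2d/(n_1p)\le\eps/10.
$$
Altogether, with probability at least $0.6$ the round adds a rule with $r\ge r(h^*)-\eps$ and $u\le u(h^*)+\eps$. Its index is at least $\tau^*-C\eps$.

{\em Validation.} Run $\lceil\log_2(2/\alpha)\rceil$ independent rounds. The combined list contains a good rule with probability $1-\alpha/2$. The logarithm of its length is at most $C\{k^2d\log(2kd/\eps)+\log(1/\alpha)\}$, and this also bounds its VC dimension and its value of $L$.

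Apply the upper bound of Proposition 1(i) to the list, on a fresh sample and with $\alpha/2$ in place of $\alpha$. Report the rule with the largest sample index, together with that index. This solves both tasks to accuracy $C\eps$. Adding the sample sizes gives the stated bound.

Q.E.D.

\subsection{Proof of Corollary 1}

Here $d=D+1$. Put $\kappa=\lfloor D/2\rfloor$ and $N=\lceil d/p\rceil$.

Let $Y=\{(z,z^2,\dots,z^{2\kappa}):z=1,\dots,N\}$, with a zero coordinate appended if $D$ is odd. For distinct $z_1,\dots,z_\kappa\in\{1,\dots,N\}$, the inequality $\prod_i(z-z_i)^2<1/2$ defines a halfspace whose trace consists of these $\kappa$ points. All these polynomials are monic. So all the halfspaces contain a point far enough along the negative axis of coordinate $2\kappa$. Thus $e^L\ge\binom N\kappa\ge p^{-\kappa}$.

For the upper bound we follow Clarkson and Shor (1989). We may assume $D<|Y|\le N$. A small perturbation puts $Y$ in general position and preserves all its traces. The affine functions that are nonnegative on a given trace and nonpositive on the rest of $Y$ form a nonzero pointed cone. An extreme ray of this cone gives an oriented hyperplane through $D$ points of $Y$. For a trace of size at most $2d$, at most $2d$ points lie strictly on its positive side. Each such hyperplane accounts for at most $2^D$ traces.

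Keep each point of $Y$ with probability $1/2$. Each of these hyperplanes then spans a facet of the convex hull of the kept points with probability at least $2^{-D-2d}$. By the upper bound theorem (see Matou\v sek 2002), there are at most $2\binom N\kappa$ oriented facets. Hence $e^L\le2^{2D+2d+1}\binom N\kappa\le C^Dp^{-\kappa}$. Proposition 1(ii) now gives the formula for $m^*$.

Finally, Kirchberger's theorem says that two finite sets in $\mathbb R^D$ can be strictly separated by a hyperplane if this is true within every set of at most $D+2$ of their points. So $k_t\le D+2$ for every $t$, and Proposition 2(ii) applies.

Q.E.D.

\section*{References}

\begin{description}
\item Aden-Ali, I., H{\o}gsgaard, M. M., Larsen, K. G., and Zhivotovskiy, N. (2024). Majority-of-Three: The Simplest Optimal Learner? Conference on Learning Theory, 22--45.

\item Aghbalou, A., Portier, F., and Sabourin, A. (2024). Sharp Error Bounds for Imbalanced Classification: How Many Examples in the Minority Class? AISTATS, 838--846. arXiv:2310.14826.

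\item Bollob\'as, B. (1965). On Generalized Graphs. Acta Mathematica Academiae Scientiarum Hungaricae 16, 447--452.

\item Boucheron, S., Lugosi, G., and Massart, P. (2013). Concentration Inequalities. Oxford University Press.

\item Bourgain, J., Fremlin, D. H., and Talagrand, M. (1978). Pointwise Compact Sets of Baire-Measurable Functions. American Journal of Mathematics 100, 845--886.

\item Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020). Proper Learning, Helly Number, and an Optimal SVM Bound. Conference on Learning Theory, 582--609.

\item Canonne, C. L. (2020). A Short Note on Learning Discrete Distributions. arXiv:2002.11457.

\item Clarkson, K. L., and Shor, P. W. (1989). Applications of Random Sampling in Computational Geometry, II. Discrete and Computational Geometry 4, 387--421.

\item Dutta, K., Ezra, E., and Ghosh, A. (2016). Two Proofs for Shallow Packings. Discrete and Computational Geometry 56, 910--939.

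\item Hanneke, S., Larsen, K. G., and Zhivotovskiy, N. (2024). Revisiting Agnostic PAC Learning. IEEE Symposium on Foundations of Computer Science.

\item Hanneke, S., and Yang, L. (2015). Minimax Analysis of Active Learning. Journal of Machine Learning Research 16, 3487--3602.

\item Haussler, D., and Welzl, E. (1987). $\epsilon$-Nets and Simplex Range Queries. Discrete and Computational Geometry 2, 127--151.

\item Hoeffding, W. (1963). Probability Inequalities for Sums of Bounded Random Variables. Journal of the American Statistical Association 58, 13--30.

\item Jiang, W. (2020). Statistical Formulas for F Measures. arXiv:2012.14894.

\item Jiang, W. (2026). Statistical Views on Average Precision: Confidence Intervals and Test-Set Sizes. arXiv:2612.21154.

\item Koml\'os, J., Pach, J., and Woeginger, G. (1992). Almost Tight Bounds for $\epsilon$-Nets. Discrete and Computational Geometry 7, 163--173.

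\item Kupavskii, A., and Zhivotovskiy, N. (2017). When Are Epsilon-Nets Small? arXiv:1711.10414.

\item Li, Y., Long, P. M., and Srinivasan, A. (2001). Improved Bounds on the Sample Complexity of Learning. Journal of Computer and System Sciences 62, 516--527.

\item Mathiasen, M. E., Qian, J., and Zhivotovskiy, N. (2026). An Optimal Agnostic PAC Algorithm. arXiv:2608.06363.

\item Matou\v sek, J. (2002). Lectures on Discrete Geometry. New York: Springer.

\item Rosenthal, H. P. (1974). A Characterization of Banach Spaces Containing $\ell^1$. Proceedings of the National Academy of Sciences 71, 2411--2413.

\item Smolensky, R. (1997). Well-Known Bound for the VC-Dimension Made Easy. Computational Complexity 6, 299--300.

\item Tuza, Zs. (1985). Critical Hypergraphs and Intersecting Set-Pair Systems. Journal of Combinatorial Theory, Series B 39, 134--145.

\item Ye, N., Chai, K. M. A., Lee, W. S., and Chieu, H. L. (2012). Optimizing F-Measure: A Tale of Two Approaches. ICML. arXiv:1206.4625.

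\item Yuan, Z., and Jiang, W. (2025). Confidence Intervals for Evaluation of Data Mining. arXiv:2502.07016.
\end{description}

\end{document}
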